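\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sab}{S_{\alpha,\beta}}

\title{Exact Thresholds for Subadditivity and Supermodularity of the
Sharma-Mittal Entropy on the Majorization Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every $n\geq 3$, we determine all $\alpha>0$ and $\beta\in\mathbb{R}$ for
which the Sharma-Mittal entropy $\Sab$ is subadditive, and all those for which
it is supermodular, on the majorization lattice of $n$-dimensional probability
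distributions. Subadditivity holds if and only if
$\beta\geq\min\{\alpha,1\}-\log_2\frac{n-1}{n-2}$. Supermodularity holds if and
only if $\beta\leq\alpha$, except when $n=3$ and $\alpha>1$, where the threshold
is larger and we compute it. The first result comes from a strengthening of
subadditivity with an optimal constant. For the Shannon entropy and the R\'enyi
entropies of order $1<\alpha<\infty$, measured in bits, it reads
$H(\bp\wedge\bq)\leq H(\bp)+H(\bq)-H(\bp)H(\bq)/(n-1)$.
\end{abstract}

\section{Introduction}

Majorization compares probability distributions according to how concentrated
they are \cite{MO}. It decides, for instance, which bipartite pure states can be
converted into one another by local operations and classical communication
\cite{N}. The ordered distributions on $n$ points form a lattice under
majorization \cite{bapat,cv}, and the entropy of the greatest lower bound
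$\bp\wedge\bq$ is a standard lower bound on the entropy of a coupling of $\bp$
and $\bq$ \cite{CGV}.

The Sharma-Mittal entropies $\Sab$ \cite{SM} are a natural family in which to
study how entropy interacts with the lattice operations. The R\'enyi entropies
lie on the line $\beta=1$, the Tsallis entropies lie on the line $\beta=\alpha$,
and the Shannon entropy is at the intersection of the two.

This study began with Cicalese and Vaccaro \cite{cv}, who obtained subadditivity
and supermodularity in the Shannon case. Bhatia, Singh and Kumar \cite{ba}
obtained subadditivity for the Tsallis entropies of order $\alpha\geq1$. Yadav
and Shkel \cite{YS} proved both properties for all Tsallis entropies. They also
proved that all R\'enyi entropies are subadditive, and that those of order
$\alpha>0$ are supermodular on all these lattices exactly when $\alpha\geq1$.
St\'evins, Jabbour, Deside and Cerf \cite{SJDC} derived the two properties for
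sums of concave functions from majorization relations. They added correction
terms, given by divergences that involve $\bp\wedge\bq$ itself. Cases of
equality in supermodularity were examined in \cite{HKD}.

The whole two-parameter family was considered by Bruno and Vaccaro \cite{BV},
whose work is our starting point. For $\alpha\geq0$ they proved
\begin{equation}\label{eq:BV}
\Sab(\bp\wedge\bq)\leq \Sab(\bp)+\Sab(\bq)+(1-\beta)\Sab(\bp)\Sab(\bq),
\end{equation}
which gives subadditivity for $\beta\geq1$. They also proved supermodularity for
$\alpha>0$ and $\beta\leq\alpha$, and showed that it fails for
$(\alpha,\beta)=(2,3)$ and $n=4$. By a concave change of scale, the Tsallis case
of \cite{YS,SJDC} enlarges the subadditive region to $\beta\geq\min\{\alpha,1\}$.
We know of no subadditivity result, positive or negative, for $\alpha>0$ outside
this region.

Here we settle both questions for all $\alpha>0$, all real $\beta$ and all
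$n\geq3$. (For $n=2$ the lattice is a chain, and both properties always hold.)
Our main result, Theorem~\ref{thm:threshold}, is that $\Sab$ is subadditive in
dimension $n$ if and only if
\[
\beta\geq\min\{\alpha,1\}-\log_2\frac{n-1}{n-2}.
\]
Thus the known region can be strictly enlarged in every dimension, although it
is the largest one that is valid in all dimensions at once. We deduce this from
Theorem~\ref{thm:constant}, which replaces the coefficient $1-\beta$ in
\eqref{eq:BV} with the best possible one whenever $\alpha\leq1$ and
$\beta\leq\alpha$, or $\alpha\geq1$ and $\beta\leq2-1/\alpha$. The resulting
inequality appears to be new already for the Shannon entropy. Dimensionally
sharp forms of subadditivity have been studied before in a different setting,
that of the linear entropy of bipartite quantum states \cite{Mor}.

The proof of \eqref{eq:BV} compares $\bp\wedge\bq$ with the product distribution
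$\bp\otimes\bq$, and this comparison does not see the dimension. We instead
remove the largest component of $\bp\wedge\bq$, recognize what remains as a
greatest lower bound in dimension $n-1$, and show that this step gains a factor
$(n-2)/(n-1)$.

As for supermodularity, we show that the condition $\beta\leq\alpha$ of \cite{BV}
is necessary when $n\geq4$ (Theorem~\ref{thm:four}). For $n=3$ it is necessary
only if $\alpha\leq1$. If $\alpha>1$, the exact condition is
$\beta\leq\alpha+(\alpha-1)u_\alpha$, where $u_\alpha>1$ solves
$u^\alpha=\alpha u+\alpha-1$ (Theorem~\ref{thm:three}).

\section{Preliminaries}

We denote by $\cP_n$ the set of vectors $\bp=(p_1,\dots,p_n)$ with
$p_1\geq\dots\geq p_n\geq0$ and $\sum_ip_i=1$, and we put $\be=(1,0,\dots,0)$.
Partial sums are written with capital letters, as in $P(k)=p_1+\dots+p_k$.

\begin{definition}
Let $\bp,\bq\in\cP_n$. We write $\bp\preceq\bq$, and say that $\bq$ majorizes
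$\bp$, if $P(k)\leq Q(k)$ for all $k$. A function $F$ on $\cP_n$ is strictly
Schur-concave if $F(\bp)>F(\bq)$ whenever $\bp\preceq\bq$ and $\bp\neq\bq$.
\end{definition}

Any two elements of $\cP_n$ have a greatest lower bound $\bp\wedge\bq$ and a
least upper bound $\bp\vee\bq$ \cite{bapat,cv}. The partial sums of
$\bp\wedge\bq$ are $\min\{P(k),Q(k)\}$. Those of $\bp\vee\bq$ form the least
concave majorant of $k\mapsto\max\{P(k),Q(k)\}$ on $\{0,\dots,n\}$. For $m<n$,
appending zeros identifies $\cP_m$ with a sublattice of $\cP_n$.

\subsection{Entropies}

Unless stated otherwise, $0<\alpha<\infty$ and $\beta\in\mathbb{R}$. Let
$H_\alpha(\bp)=\frac{1}{1-\alpha}\log_2\sum_ip_i^\alpha$ be the R\'enyi entropy,
with $H_1$ the Shannon entropy. We work with the Hill number \cite{Hill}
\[
M(\bp)=M_\alpha(\bp)=2^{H_\alpha(\bp)}.
\]
It is continuous in $\alpha$ and in $\bp$, it is unchanged by appending zeros,
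and it is strictly Schur-concave \cite[Ch.~3]{MO}. In particular
$1\leq M(\bp)\leq n$, and $M(\bp)=1$ only for $\bp=\be$. For $x\geq1$, put
\[
L_\beta(x)=\int_1^xy^{-\beta}\,dy=
\begin{cases}
\dfrac{x^{1-\beta}-1}{1-\beta}, & \beta\neq1,\\[1ex]
\ln x, & \beta=1.
\end{cases}
\]
The Sharma-Mittal entropy, with its limiting cases included, is
\begin{equation}\label{eq:SM}
\Sab(\bp)=L_\beta(M_\alpha(\bp)).
\end{equation}
It is positive for $\bp\neq\be$. We have $S_{\alpha,1}=(\ln2)H_\alpha$, and
$T_\alpha=S_{\alpha,\alpha}$ is the Tsallis entropy. Within proofs we abbreviate
$\Sab$ to $S$.

We will use two properties of the functions $L_\beta$.
\begin{itemize}
\item[(L1)] The function $L_\beta\circ L_b^{-1}$, which turns $S_{\alpha,b}$ into
$\Sab$, has derivative $x^{b-\beta}$ at the point $L_b(x)$. Hence it is
increasing, and it is strictly concave if $\beta>b$.
\item[(L2)] If $b\leq b'$, then $L_b(x)/L_{b'}(x)$ is nondecreasing in $x>1$.
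Indeed, this ratio is the mean over $[1,x]$ of the nondecreasing function
$y^{b'-b}$ with respect to the weight $y^{-b'}$.
\end{itemize}

\section{The subadditivity threshold on the majorization lattice}

\begin{definition}
A function $F:\cP_n\to\mathbb{R}$ is subadditive if
$F(\bp\wedge\bq)\leq F(\bp)+F(\bq)$ for all $\bp,\bq\in\cP_n$.
\end{definition}

The subadditivity results of \cite{ba,BV,cv,SJDC,YS} take the same form for all
$n$. In this section the dimension enters through the number
\[
\mu_n=\frac{n-2}{n-1}.
\]
We need five lemmas. The first describes what is left of a greatest lower bound
when its largest component is removed.

\begin{lemma}\label{lem:peel}
Let $n\geq3$, and let $\bp,\bq\in\cP_n$ satisfy $q_1\leq p_1$ and $t:=1-q_1>0$.
Put $\bar\bq=(q_2,\dots,q_n)/t$. There are $\bp^*\in\cP_n$ and
$\bar\bp\in\cP_{n-1}$ such that
\begin{itemize}
\item[(a)] $\bp\preceq\bp^*$;
\item[(b)] $t\bar\bp\leq(p_1^*,p_3^*,\dots,p_n^*)$ componentwise;
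\item[(c)] $\bp\wedge\bq=\bigl(q_1,\;t\,(\bar\bp\wedge\bar\bq)\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
Set $p_i^*=\min\{p_i,q_1\}$ for $i\geq2$, and $p_1^*=1-\sum_{i\geq2}p_i^*$. Since
$p_1^*\geq p_1\geq q_1\geq p_2^*$, we have $\bp^*\in\cP_n$. No component other
than the first has increased, so (a) holds.

If $k=n$ or $p_{k+1}\leq q_1$, then $P^*(k)=P(k)$. Otherwise,
$P^*(k)\geq P(k)\geq kq_1\geq Q(k)$. In both cases
$\min\{P^*(k),Q(k)\}=\min\{P(k),Q(k)\}$, and therefore
$\bp^*\wedge\bq=\bp\wedge\bq$. Now let
\[
\bar\bp=\frac1t\,(p_1^*+p_2^*-q_1,\;p_3^*,\dots,p_n^*).
\]
From $p_2^*\leq q_1\leq p_1^*$ we get $p_2^*\leq p_1^*+p_2^*-q_1\leq p_1^*$. The
first inequality shows that $\bar\bp\in\cP_{n-1}$, and the second gives (b).
Finally, $\min\{p_1^*,q_1\}=q_1$, while for $k\geq2$
\[
P^*(k)=q_1+t\bar P(k-1),\qquad Q(k)=q_1+t\bar Q(k-1).
\]
Taking minima proves (c).
\end{proof}

In Lemmas~\ref{lem:delete}--\ref{lem:transfer} we assume that $\alpha\neq1$. For
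a nonnegative vector $\bx$ of any length, write
$\|\bx\|_\alpha=(\sum_ix_i^\alpha)^{1/\alpha}$, and define
\[
\sigma=\begin{cases}1-\alpha,&\alpha<1,\\ 1-1/\alpha,&\alpha>1,\end{cases}
\qquad
K(\bx)=\begin{cases}
\sum_ix_i^\alpha-\bigl(\sum_ix_i\bigr)^\alpha,&\alpha<1,\\
\sum_ix_i-\|\bx\|_\alpha,&\alpha>1.
\end{cases}
\]
Then $0<\sigma<1$, and $K$ is homogeneous of degree $\min\{\alpha,1\}$. On
probability vectors, $K=M^\sigma-1$ if $\alpha<1$ and $K=1-M^{-\sigma}$ if
$\alpha>1$. In particular, $K$ is nonnegative and Schur-concave on $\cP_n$.

The next lemma is the source of the factor $\mu_n$. It uses the averaging
argument familiar from Han's inequality \cite{Han}.

\begin{lemma}\label{lem:delete}
The function $K$ is nondecreasing in each component. Moreover, for $n\geq3$ and
$\bp\in\cP_n$,
\[
K(p_1,p_3,\dots,p_n)\leq\mu_nK(\bp).
\]
\end{lemma}

\begin{proof}
For $\alpha>1$, monotonicity follows from the triangle inequality. For
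$\alpha<1$, it follows from
$\partial K/\partial x_j=\alpha\bigl(x_j^{\alpha-1}-(\sum_ix_i)^{\alpha-1}\bigr)\geq0$
for $x_j>0$.

Write $K(\bx)=\sum_iG(B(x_i))-G(\sum_iB(x_i))$, where $B(x)=x$ and
$G(y)=y^\alpha$ if $\alpha<1$, and $B(x)=x^\alpha$ and $G(y)=y^{1/\alpha}$ if
$\alpha>1$. Let $b_i=B(p_i)$ and $b=\sum_ib_i$. Since $G$ is concave, the
function $y\mapsto G(b)-G(b-y)$ is convex on $[0,b]$. It vanishes at $0$, so it
is superadditive, and
\[
\sum_{j\geq2}\bigl(G(b)-G(b-b_j)\bigr)\leq G(b)-G(b_1).
\]
Let $\bp^{(j)}$ be the vector obtained by deleting the $j$-th component of $\bp$.
Then
\begin{align*}
\sum_{j\geq2}\bigl(K(\bp)-K(\bp^{(j)})\bigr)
&=\sum_{j\geq2}\bigl(G(b_j)-G(b)+G(b-b_j)\bigr)\\
&\geq\sum_{j\geq1}G(b_j)-G(b)=K(\bp).
\end{align*}
Hence $\sum_{j\geq2}K(\bp^{(j)})\leq(n-2)K(\bp)$. Since $\bp$ is ordered,
$\bp^{(2)}\leq\bp^{(j)}$ componentwise for all $j\geq2$. Thus $K(\bp^{(2)})$ is
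the smallest of the $n-1$ terms of this sum.
\end{proof}

We also need an elementary property of Hill numbers.

\begin{lemma}\label{lem:hill}
If $\bq$ and $\bar\bq$ are as in Lemma~\ref{lem:peel}, then
$M(\bq)\leq1+M(\bar\bq)$.
\end{lemma}

\begin{proof}
Let $m=M(\bar\bq)$, so that $M(\bq)^{1-\alpha}=q_1^\alpha+t^\alpha m^{1-\alpha}$.
If $\alpha<1$, H\"older's inequality bounds this by
$(q_1+t)^\alpha(1+m)^{1-\alpha}=(1+m)^{1-\alpha}$. If $\alpha>1$, H\"older's
inequality with exponents $\alpha$ and $1/\sigma$ gives
\[
1=q_1+(tm^{-\sigma})m^\sigma
\leq\bigl(q_1^\alpha+t^\alpha m^{1-\alpha}\bigr)^{1/\alpha}(1+m)^\sigma
=M(\bq)^{-\sigma}(1+m)^\sigma.\qedhere
\]
\end{proof}

We measure the increase of entropy from $\bq$ to $\bp\wedge\bq$ by the
nonnegative quantity
\[
I(\bp\mid\bq)=\begin{cases}
M(\bp\wedge\bq)^\sigma-M(\bq)^\sigma,&\alpha<1,\\
1-\bigl(M(\bq)/M(\bp\wedge\bq)\bigr)^\sigma,&\alpha>1.
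\end{cases}
\]
For $x\geq1$ and $n\geq2$, let
\[
\varphi(x)=\frac{x^\sigma-1}{2^\sigma-1},\qquad
\lambda_n(x)=1-\frac{\varphi(x)}{n-1},\qquad
D_n=(n-1)(2^\sigma-1).
\]
The function $\varphi$ is increasing and concave, with $\varphi(1)=0$ and
$\varphi(2)=1$. Therefore
\begin{equation}\label{eq:phi}
\varphi(x+1)\leq\varphi(x)+1\qquad(x\geq1).
\end{equation}
In particular, $0\leq\lambda_n(x)\leq1$ for $1\leq x\leq n$. Note also that
$\lambda_n(2)=\mu_n$. The following lemma is the central step.

\begin{lemma}\label{lem:main}
For all $n\geq2$ and all $\bp,\bq\in\cP_n$,
\begin{equation}\label{eq:main1}
I(\bp\mid\bq)\leq\lambda_n(M(\bq))\,K(\bp).
\end{equation}
If $n\geq3$ and $q_1\leq p_1$, then also
\begin{equation}\label{eq:main2}
I(\bp\mid\bq)\leq\mu_nK(\bp).
\end{equation}
\end{lemma}

\begin{proof}
We first observe that \eqref{eq:main1} is symmetric in $\bp$ and $\bq$. Indeed,
it is equivalent to
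\begin{align*}
K(\bp\wedge\bq)&\leq K(\bp)+K(\bq)-\frac{K(\bp)K(\bq)}{D_n}
&&\text{if }\alpha<1,\\
\|\bp\wedge\bq\|_\alpha&\geq\|\bp\|_\alpha\|\bq\|_\alpha+\frac{K(\bp)K(\bq)}{D_n}
&&\text{if }\alpha>1.
\end{align*}
So it suffices to prove it when $q_1\leq p_1$. We use induction on $n$. If $n=2$
or $q_1=1$, then $\bp\wedge\bq=\bq$, so $I(\bp\mid\bq)=0$ and there is nothing to
prove. Otherwise, take $t,\bp^*,\bar\bp,\bar\bq$ from Lemma~\ref{lem:peel}, and
write
\[
I=I(\bp\mid\bq),\qquad \bar I=I(\bar\bp\mid\bar\bq),\qquad
\bar\lambda=\lambda_{n-1}(M(\bar\bq))\in[0,1].
\]
The induction hypothesis gives $\bar I\leq\bar\lambda K(\bar\bp)$, whichever of
$\bar p_1$ and $\bar q_1$ is larger. We claim that
\begin{equation}\label{eq:step}
I\leq\bar\lambda\,K(t\bar\bp).
\end{equation}

\noindent
\textit{Case $\alpha<1$.} Here $M^\sigma$ is the sum of the $\alpha$-th powers of
the components. By Lemma~\ref{lem:peel}(c) we have $I=t^\alpha\bar I$, and
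\eqref{eq:step} follows by homogeneity.

\smallskip\noindent
\textit{Case $\alpha>1$.} Here $1-I=\|\bp\wedge\bq\|_\alpha/\|\bq\|_\alpha$. Put
\[
w=\frac{t^\alpha\|\bar\bq\|_\alpha^\alpha}{\|\bq\|_\alpha^\alpha}
=1-\frac{q_1^\alpha}{\|\bq\|_\alpha^\alpha}.
\]
Since $\|\bq\|_\alpha^\alpha\leq q_1^{\alpha-1}$, we have $0\leq w\leq t$.
Lemma~\ref{lem:peel}(c) and the convexity of $y\mapsto y^\alpha$ give
\[
(1-I)^\alpha=1-w+w(1-\bar I)^\alpha\geq(1-w\bar I)^\alpha.
\]
Hence $I\leq w\bar I\leq t\bar I$, and \eqref{eq:step} again follows by
homogeneity.

\smallskip
By Lemma~\ref{lem:peel}(a),(b), Lemma~\ref{lem:delete} and Schur-concavity,
\[
K(t\bar\bp)\leq K(p_1^*,p_3^*,\dots,p_n^*)\leq\mu_nK(\bp^*)\leq\mu_nK(\bp).
\]
Thus $I\leq\mu_n\bar\lambda K(\bp)$. As $\bar\lambda\leq1$, this proves
\eqref{eq:main2}. It also proves \eqref{eq:main1}, because Lemma~\ref{lem:hill}
and \eqref{eq:phi} yield
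\[
\mu_n\bar\lambda=\frac{n-2-\varphi(M(\bar\bq))}{n-1}
\leq\frac{n-1-\varphi(M(\bq))}{n-1}=\lambda_n(M(\bq)).\qedhere
\]
\end{proof}

It remains to pass from $K$ to the Sharma-Mittal entropies. For every
$\alpha>0$, set
\[
a=\min\{\alpha,1\},\qquad
\beta^+(\alpha)=\begin{cases}\alpha,&\alpha\leq1,\\ 2-1/\alpha,&\alpha\geq1.\end{cases}
\]

\begin{lemma}\label{lem:transfer}
Let $\alpha\neq1$, $\beta\leq\beta^+(\alpha)$ and $0\leq\lambda\leq1$. If
$I(\bp\mid\bq)\leq\lambda K(\bp)$, then
\[
\Sab(\bp\wedge\bq)-\Sab(\bq)\leq\lambda\,M(\bq)^{a-\beta}\,\Sab(\bp).
\]
\end{lemma}

\begin{proof}
\textit{Case $\alpha<1$.} Let $\gamma=(\alpha-\beta)/\sigma\geq0$. A change of
variable gives $L_\beta(x)=\sigma^{-1}\int_1^{x^\sigma}y^\gamma\,dy$. With
$y_0=M(\bq)^\sigma\geq1$, we obtain
\[
S(\bp\wedge\bq)-S(\bq)
\leq\frac{\lambda}{\sigma}\int_0^{K(\bp)}(y_0+\lambda\tau)^\gamma\,d\tau
\leq\frac{\lambda y_0^\gamma}{\sigma}\int_0^{K(\bp)}(1+\tau)^\gamma\,d\tau.
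\]
The last expression equals $\lambda M(\bq)^{\alpha-\beta}S(\bp)$.

\smallskip\noindent
\textit{Case $\alpha>1$.} For $0\leq y<1$, let
$\omega(y)=L_\beta\bigl((1-y)^{-1/\sigma}\bigr)$. Then $\omega(0)=0$ and
\[
\omega'(y)=\sigma^{-1}(1-y)^{(\beta-1-\sigma)/\sigma}.
\]
Since $\beta\leq1+\sigma$, the function $\omega$ is increasing and convex. Hence
\[
L_\beta\!\left(\frac{M(\bp\wedge\bq)}{M(\bq)}\right)
=\omega(I(\bp\mid\bq))\leq\omega(\lambda K(\bp))
\leq\lambda\,\omega(K(\bp))=\lambda S(\bp).
\]
We conclude with the identity $L_\beta(xy)-L_\beta(x)=x^{1-\beta}L_\beta(y)$.
\end{proof}

We can now give the optimal form of \eqref{eq:BV}. From here on, $\alpha=1$ is
allowed.

\begin{theorem}\label{thm:constant}
Let $n\geq3$, $\alpha>0$ and $\beta\leq\beta^+(\alpha)$. The smallest real number
$c$ such that
\begin{equation}\label{eq:optimal}
\Sab(\bp\wedge\bq)\leq\Sab(\bp)+\Sab(\bq)+c\,\Sab(\bp)\Sab(\bq)
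\end{equation}
for all $\bp,\bq\in\cP_n$ is
\begin{equation}\label{eq:c}
c_n(\alpha,\beta)=\max_{1<x\leq2}\frac{\mu_nx^{a-\beta}-1}{L_\beta(x)}.
\end{equation}
This number is strictly smaller than $1-\beta$. For $\alpha\geq1$ the maximum is
attained at $x=2$, and
\[
c_n(\alpha,\beta)=1-\beta-\frac{1}{(n-1)L_{2-\beta}(2)}.
\]
\end{theorem}

\begin{proof}
For $x>1$, define
\[
R(x,\lambda)=\frac{\lambda x^{a-\beta}-1}{L_\beta(x)}.
\]
Since $\mu_n<1$, we have $R(x,\mu_n)\to-\infty$ as $x\downarrow1$, so the maximum
in \eqref{eq:c} exists. It is smaller than $1-\beta$ because
$\mu_nx^{a-\beta}-1<x^{1-\beta}-1=(1-\beta)L_\beta(x)$. For $\alpha\geq1$, the
identity $L_\beta(x)=x^{1-\beta}L_{2-\beta}(x)$ gives
\begin{equation}\label{eq:R}
R(x,\lambda)=1-\beta-\frac{1-\lambda}{L_{2-\beta}(x)}.
\end{equation}
So $R(x,\mu_n)$ increases with $x$ in this case, which proves the last assertion.

\smallskip\noindent
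\textit{The inequality.} We show that \eqref{eq:optimal} holds with
$c=c_n(\alpha,\beta)$. The case $\alpha=1$ follows by letting $\alpha\downarrow1$
with $\beta\leq1$ fixed, so let $\alpha\neq1$. If $\bp$ or $\bq$ equals $\be$,
then \eqref{eq:optimal} is an equality, so let $M(\bp),M(\bq)>1$. By
Lemma~\ref{lem:transfer}, a bound $I(\bp\mid\bq)\leq\lambda K(\bp)$ with
$0\leq\lambda\leq1$ implies
\begin{equation}\label{eq:withR}
S(\bp\wedge\bq)\leq S(\bp)+S(\bq)+R(M(\bq),\lambda)\,S(\bp)S(\bq).
\end{equation}

Suppose first that $M(\bp)\leq2$ and $M(\bq)\leq2$. We name the two distributions
so that $q_1\leq p_1$. By \eqref{eq:main2} we may take $\lambda=\mu_n$ in
\eqref{eq:withR}, and $R(M(\bq),\mu_n)\leq c_n(\alpha,\beta)$ by definition.

In the remaining case, we name them so that $M(\bq)>2$. By \eqref{eq:main1} we
may take $\lambda=\lambda_n(M(\bq))$. Since $\lambda_n(2)=\mu_n$, it is enough to
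check that $R(x,\lambda_n(x))$ is nonincreasing in $x$. For $\alpha>1$,
\eqref{eq:R} gives
\[
R(x,\lambda_n(x))=1-\beta-\frac{\sigma}{D_n}\,
\frac{L_{1-\sigma}(x)}{L_{2-\beta}(x)},
\]
and (L2) applies because $1-\sigma\leq2-\beta$. For $\alpha<1$, we have
$\beta\leq\alpha<1$ and
\[
R(x,\lambda_n(x))=(1-\beta)\left(\rho(x)-\frac{1-\rho(x)}{D_n}\right),
\]
where
\[
\rho(x)=\frac{x^{\alpha-\beta}-1}{x^{1-\beta}-1}
=\frac{\alpha-\beta}{1-\beta}\,\frac{L_{\beta+\sigma}(x)}{L_\beta(x)}
\]
is nonincreasing by (L2). This proves the inequality.

\smallskip\noindent
\textit{Optimality.} Let $x\in(1,2]$ attain the maximum in \eqref{eq:c}, with
$x=2$ if $\alpha\geq1$. By continuity there is $t\in(0,1/2]$ such that
$\bq=(1-t,t,0,\dots,0)$ has $M(\bq)=x$. If $\alpha\geq1$, then $t=1/2$. For
$0<d\leq t/(n-1)$, let
\[
\bp_d=(1-(n-1)d,\,d,\dots,d).
\]
Comparing partial sums, we find
\[
\br_d:=\bp_d\wedge\bq=(1-t,\;t-(n-2)d,\;d,\dots,d).
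\]
As $d\downarrow0$, a first-order expansion gives
\[
\ln M(\bp_d)\sim(n-1)\eta(d),\qquad
\ln M(\br_d)-\ln x\sim(n-2)x^{a-1}\eta(d),
\]
where
\[
\eta(d)=\begin{cases}
d^\alpha/(1-\alpha),&\alpha<1,\\
d\ln(1/d),&\alpha=1,\\
\alpha d/(\alpha-1),&\alpha>1.
\end{cases}
\]
Indeed, for $\alpha\leq1$ the leading terms come from the $n-1$ small components
of $\bp_d$ and the $n-2$ small components of $\br_d$, and the changes in the
other components contribute $O(d)$. For $\alpha>1$, we have
$\|\bp_d\|_\alpha^\alpha=1-\alpha(n-1)d+o(d)$ and
$\|\br_d\|_\alpha^\alpha=2^{1-\alpha}(1-\alpha(n-2)d)+o(d)$.

The derivative of $s\mapsto L_\beta(e^s)$ is $e^{(1-\beta)s}$. Consequently
$(S(\br_d)-S(\bq))/S(\bp_d)\to\mu_nx^{a-\beta}$, and
\[
\frac{S(\br_d)-S(\bp_d)-S(\bq)}{S(\bp_d)S(\bq)}\longrightarrow
\frac{\mu_nx^{a-\beta}-1}{L_\beta(x)}=c_n(\alpha,\beta).
\]
So no smaller constant is possible.
\end{proof}

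The sign of the optimal constant gives the main result of the paper.

\begin{theorem}\label{thm:threshold}
Let $n\geq3$, $\alpha>0$ and $\beta\in\mathbb{R}$. The Sharma-Mittal entropy
$\Sab$ is subadditive on $\cP_n$ if and only if
\begin{equation}\label{eq:threshold}
\beta\geq\min\{\alpha,1\}-\log_2\frac{n-1}{n-2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\beta\leq a$. Since $a\leq\beta^+(\alpha)$, Theorem~\ref{thm:constant} shows
that $\Sab$ is subadditive if and only if $c_n(\alpha,\beta)\leq0$. By
\eqref{eq:c}, this happens if and only if $\mu_n2^{a-\beta}\leq1$, which is
\eqref{eq:threshold}. In particular, $S_{\alpha,a}$ is subadditive.

Let $\beta>a$. Since $a\leq1$, the function $\chi=L_\beta\circ L_a^{-1}$ is
defined on all of $[0,\infty)$. It vanishes at $0$, and it is increasing and
concave by (L1). Therefore
\[
\Sab(\bp\wedge\bq)\leq\chi\bigl(S_{\alpha,a}(\bp)+S_{\alpha,a}(\bq)\bigr)
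\leq\Sab(\bp)+\Sab(\bq).\qedhere
\]
\end{proof}

For example, on $\cP_3$ subadditivity holds for all $\alpha>0$ and $\beta\geq0$.
Letting $n\to\infty$ in \eqref{eq:threshold} gives the following.

\begin{corollary}
For $\alpha>0$, the entropy $\Sab$ is subadditive on every $\cP_n$ if and only if
$\beta\geq\min\{\alpha,1\}$.
\end{corollary}

The choice $\beta=a$ in Theorem~\ref{thm:constant} concerns the classical
entropies.

\begin{corollary}\label{cor:classical}
Let $n\geq3$ and $\bp,\bq\in\cP_n$. For $1\leq\alpha<\infty$,
\[
H_\alpha(\bp\wedge\bq)\leq H_\alpha(\bp)+H_\alpha(\bq)
-\frac{H_\alpha(\bp)H_\alpha(\bq)}{n-1}.
\]
For $0<\alpha<1$,
\[
T_\alpha(\bp\wedge\bq)\leq T_\alpha(\bp)+T_\alpha(\bq)
-\frac{1-\alpha}{2^{1-\alpha}-1}\cdot\frac{T_\alpha(\bp)T_\alpha(\bq)}{n-1}.
\]
For each such $n$ and $\alpha$, the coefficient of the product is best possible.
\end{corollary}

\begin{proof}
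By \eqref{eq:c}, $c_n(\alpha,a)=-1/((n-1)L_a(2))$. Now use
$S_{\alpha,1}=(\ln2)H_\alpha$ and $S_{\alpha,\alpha}=T_\alpha$.
\end{proof}

For these orders, Corollary~\ref{cor:classical} sharpens the subadditivity theorem
of \cite{cv} and Theorems 1 and 2 of \cite{YS}. For any $\beta$, inequality
\eqref{eq:BV} is equivalent to $M(\bp\wedge\bq)\leq M(\bp)M(\bq)$, and the
corollary gives a strictly smaller bound on $M(\bp\wedge\bq)$ whenever
$\bp,\bq\neq\be$. So it also strengthens \eqref{eq:BV} when
$\beta>\beta^+(\alpha)$, although we do not determine the optimal constant in
\eqref{eq:optimal} in that range.

We have left out the orders $\alpha\leq0$ because they have no subadditivity
threshold. For $\alpha=0$, the number $M_0$ is the size of the support, and
$M_0(\bp\wedge\bq)=\max\{M_0(\bp),M_0(\bq)\}$. For $\alpha<0$, on vectors with
$n\geq2$ positive components, $M_\alpha$ exceeds $1$ and increases with
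$\preceq$, so $0<\Sab(\bp\wedge\bq)\leq\min\{\Sab(\bp),\Sab(\bq)\}$. In both
cases subadditivity holds for every $\beta$. In particular, the superadditivity
asserted for $\alpha<0$ in \cite[Corollary~2]{BV} does not hold, as one sees by
taking $\bp=\bq$. The argument there compares vectors of different lengths, which
requires appending zeros, and negative orders do not allow this.

\section{The supermodularity threshold for $n\geq4$}

\begin{definition}
A function $F:\cP_n\to\mathbb{R}$ is supermodular if
$F(\bp\wedge\bq)+F(\bp\vee\bq)\geq F(\bp)+F(\bq)$ for all $\bp,\bq\in\cP_n$. It
is submodular if $-F$ is supermodular.
\end{definition}

By \cite[Theorem~2]{BV}, $\Sab$ is supermodular on every $\cP_n$ when $\alpha>0$
and $\beta\leq\alpha$. Counterexamples were given for $(\alpha,\beta)=(2,3)$ in
\cite{BV}, and for $0<\alpha<1=\beta$ in \cite[Theorem~4]{YS}. For $n\geq4$ the
full converse needs only one more observation. Some incomparable pairs give
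equality in the supermodularity inequality for the Shannon and Tsallis entropies,
as noted in \cite[Appendix~C]{HKD}. The first pair used in \cite[Section~5]{BV}
is of this kind, and so it is a counterexample for all $\beta>\alpha$.

\begin{theorem}\label{thm:four}
Let $n\geq4$ and $\alpha>0$. Then $\Sab$ is supermodular on $\cP_n$ if and only
if $\beta\leq\alpha$.
\end{theorem}

\begin{proof}
Sufficiency is the result of \cite{BV} just quoted. Let $\beta>\alpha$ and
consider, with zeros appended if necessary,
\begin{align*}
\bp&=(0.5,0.3,0.1,0.1),&\bq&=(0.4,0.4,0.2,0),\\
\bp\wedge\bq&=(0.4,0.4,0.1,0.1),&\bp\vee\bq&=(0.5,0.3,0.2,0).
\end{align*}
The two rows contain the same eight numbers, so
\[
T_\alpha(\bp\wedge\bq)+T_\alpha(\bp\vee\bq)=T_\alpha(\bp)+T_\alpha(\bq).
\]
By strict Schur-concavity, $T_\alpha(\bp)$ and $T_\alpha(\bq)$ lie strictly
between $T_\alpha(\bp\vee\bq)$ and $T_\alpha(\bp\wedge\bq)$. By (L1), $S$ is a
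strictly concave function of $T_\alpha$. It follows that
$S(\bp\wedge\bq)+S(\bp\vee\bq)<S(\bp)+S(\bq)$.
\end{proof}

Theorems~\ref{thm:threshold} and~\ref{thm:four} together identify the entropies
that have both properties.

\begin{corollary}
For $n\geq4$ and $\alpha>0$, the entropy $\Sab$ is both subadditive and
supermodular on $\cP_n$ if and only if
$\min\{\alpha,1\}-\log_2\frac{n-1}{n-2}\leq\beta\leq\alpha$.
\end{corollary}

\section{The behavior of $\Sab$ for $n=3$}

The counterexample above moves mass within two disjoint pairs of components,
which is impossible when $n=3$. For $\alpha>1$ this changes the answer. In that
range, the function $u\mapsto\alpha u+\alpha-1-u^\alpha$ is concave, is positive
at $u=1$, and tends to $-\infty$. We denote by $u_\alpha$ its unique zero in
$(1,\infty)$.

\begin{theorem}\label{thm:three}
Let $\alpha>0$. Then $\Sab$ is supermodular on $\cP_3$ if and only if
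\[
\beta\leq\begin{cases}
\alpha,&\alpha\leq1,\\
\alpha+(\alpha-1)u_\alpha,&\alpha>1.
\end{cases}
\]
Moreover, $\Sab$ is not submodular on $\cP_n$ for any $\beta\in\mathbb{R}$ and
any $n\geq3$.
\end{theorem}

\begin{proof}
Write $\bp=(x,1-x-z,z)$. This identifies $\cP_3$ with the triangle
\[
\Delta=\{(x,z):2x+z\geq1,\ x+2z\leq1,\ z\geq0\},
\]
where $(x,z)\preceq(x',z')$ means that $x\leq x'$ and $z\geq z'$. An incomparable
pair has the form $\bp=(x_1,z_1)$, $\bq=(x_2,z_2)$, with $x_1<x_2$ and $z_1<z_2$.
The inequalities defining $\Delta$ then hold on the whole rectangle
$[x_1,x_2]\times[z_1,z_2]$. Hence $\bp\wedge\bq=(x_1,z_2)$ and
$\bp\vee\bq=(x_2,z_1)$. If the rectangle lies in the interior of $\Delta$, where
$S$ is smooth, then
\[
S(\bp\wedge\bq)+S(\bp\vee\bq)-S(\bp)-S(\bq)
=-\int_{x_1}^{x_2}\!\int_{z_1}^{z_2}\partial_x\partial_zS\,dz\,dx.
\]
Rectangles that touch the boundary are limits of interior ones, and $S$ is
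continuous on $\Delta$. Thus $S$ is supermodular if and only if
$\partial_x\partial_zS\leq0$ throughout the interior, and it is submodular if and
only if $\partial_x\partial_zS\geq0$ there.

To compute this derivative, write $S=\chi(T_\alpha)$ with
$\chi=L_\beta\circ L_\alpha^{-1}$. By (L1) and the relation
$M^{1-\alpha}=\sum_ip_i^\alpha$,
\[
\chi'(T_\alpha)=M^{\alpha-\beta},\qquad
\chi''(T_\alpha)=\frac{(\alpha-\beta)M^{\alpha-\beta}}{\sum_ip_i^\alpha}.
\]
Also $T_\alpha=\sum_if(p_i)$, where $f(y)=(y^\alpha-y)/(1-\alpha)$, or
$f(y)=-y\ln y$ if $\alpha=1$. In both cases $f''(y)=-\alpha y^{\alpha-2}$, so
\[
\partial_xT_\alpha=-\alpha\int_{p_2}^{p_1}y^{\alpha-2}dy,\qquad
\partial_zT_\alpha=\alpha\int_{p_3}^{p_2}y^{\alpha-2}dy,\qquad
\partial_x\partial_zT_\alpha=-\alpha p_2^{\alpha-2}.
\]
Put $u=p_1/p_2$ and $v=p_3/p_2$. As $\bp$ ranges over the interior of $\Delta$,
the pair $(u,v)$ ranges over $(1,\infty)\times(0,1)$. The chain rule gives
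\begin{equation}\label{eq:mixed}
\partial_x\partial_zS=\alpha M^{\alpha-\beta}p_2^{\alpha-2}
\bigl((\beta-\alpha)\Psi(u,v)-1\bigr),
\end{equation}
where
\[
\Psi(u,v)=\frac{\alpha}{u^\alpha+1+v^\alpha}
\int_1^uy^{\alpha-2}dy\int_v^1y^{\alpha-2}dy>0.
\]
For fixed $v$, we have $\Psi(u,v)\to0$ as $u\downarrow1$. So \eqref{eq:mixed} is
negative somewhere, and $S$ is not submodular on $\cP_3$. Since $\cP_3$ is a
sublattice of $\cP_n$, the same is true for all $n\geq3$. Supermodularity holds
exactly when $(\beta-\alpha)\Psi\leq1$ everywhere, so it remains to find
$\sup\Psi$.

\smallskip\noindent
\textit{Case $\alpha\leq1$.} The second integral diverges as $v\downarrow0$. Thus
$\Psi$ is unbounded, and the condition is $\beta\leq\alpha$.

\smallskip\noindent
\textit{Case $\alpha>1$.} Since $\Psi$ decreases with $v$,
\[
\sup\Psi=\frac{\alpha}{(\alpha-1)^2}\,\sup_{u>1}\frac{u^{\alpha-1}-1}{u^\alpha+1}.
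\]
The derivative of the last fraction has the sign of $\alpha u+\alpha-1-u^\alpha$,
so its maximum is at $u=u_\alpha$. At that point, $u^\alpha+1=\alpha(u+1)$ and
$u^{\alpha-1}-1=(\alpha-1)(u+1)/u$. Hence $\sup\Psi=1/((\alpha-1)u_\alpha)$, and
the condition is $\beta-\alpha\leq(\alpha-1)u_\alpha$.
\end{proof}

For example, $u_2=1+\sqrt2$, so $S_{2,\beta}$ is supermodular on $\cP_3$ exactly
when $\beta\leq3+\sqrt2$. In particular, the counterexample to supermodularity of
$S_{2,3}$ in \cite{BV} has the smallest possible dimension.

\begin{thebibliography}{99}

\bibitem{bapat}
R.~B. Bapat, Majorization and singular values III,
\emph{Linear Algebra Appl.} 145 (1991), 59--70.

\bibitem{ba}
P.~K. Bhatia, S.~Singh and V.~Kumar, On some properties of Tsallis entropy on
majorization lattice, \emph{Acta Math. Acad. Paedagog. Nyh\'azi.} 31 (2015),
331--340.

\bibitem{BV}
R.~Bruno and U.~Vaccaro, The Sharma-Mittal entropy is subadditive and
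supermodular on the majorization lattice, arXiv:2605.18600, May 2026.

\bibitem{CGV}
F.~Cicalese, L.~Gargano and U.~Vaccaro, Minimum-entropy couplings and their
applications, \emph{IEEE Trans. Inform. Theory} 65 (2019), 3436--3451.

\bibitem{cv}
F.~Cicalese and U.~Vaccaro, Supermodularity and subadditivity properties of the
entropy on the majorization lattice, \emph{IEEE Trans. Inform. Theory} 48 (2002),
933--938.

\bibitem{Han}
T.~S. Han, Nonnegative entropy measures of multivariate symmetric correlations,
\emph{Inform. and Control} 36 (1978), 133--156.

\bibitem{HKD}
T.~Hariharan, P.~Krishnan and A.~Deshpande, On measures of dissimilarity on the
majorization simplex, arXiv:2610.16687, 2026.

\bibitem{Hill}
M.~O. Hill, Diversity and evenness: a unifying notation and its consequences,
\emph{Ecology} 54 (1973), 427--432.

\bibitem{MO}
A.~W. Marshall, I.~Olkin and B.~C. Arnold, \emph{Inequalities: Theory of
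Majorization and Its Applications}, 2nd ed., Springer, 2011.

\bibitem{Mor}
S.~Morelli, C.~Kl\"ockl, C.~Eltschka, J.~Siewert and M.~Huber, Dimensionally
sharp inequalities for the linear entropy, arXiv:1903.11887, 2019.

\bibitem{N}
M.~A. Nielsen, Conditions for a class of entanglement transformations,
\emph{Phys. Rev. Lett.} 83 (1999), 436--439.

\bibitem{SM}
B.~D. Sharma and D.~P. Mittal, New non-additive measures of entropy for discrete
probability distributions, \emph{J. Math. Sci.} 10 (1975), 28--40.

\bibitem{SJDC}
A.~St\'evins, M.~G. Jabbour, S.~Deside and N.~J. Cerf, Majorization precursors to
supermodularity and subadditivity on the majorization lattice, arXiv:2605.30331,
2026.

\bibitem{YS}
A.~K. Yadav and Y.~Y. Shkel, Geometry of R\'enyi entropy on the majorization
lattice, arXiv:2605.09655, 2026.

\end{thebibliography}

\end{document}
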